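# Negative association, smoothness and the optimal rate of resampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether resampling can profit from smoothness of the test function beyond the first derivative. For negatively associated schemes it cannot. With $M$ output particles in dimension $d$, their variance is at least of order $M^{-1-2/d}$ even for linear functions, however the particles are ordered. Our main result is that this limit disappears once negative association is given up. For independent input particles with densities bounded above and below, and for every $s$, we construct an unbiased scheme whose variance is $O(M^{-1-2s/d})$ on functions of Hölder smoothness $s$. This rate is optimal. When $s>d/2$ it is faster than $M^{-2}$, which no guarantee valid for all inputs can be. As a consequence, a particle filter with $N$ particles and smooth transitions retains the Monte Carlo rate when only $N^{d/(d+2s)}$ equally weighted particles survive each resampling step.

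## 1 Introduction

Given particles $X^1,\dots,X^N$ with normalised weights $W^1,\dots,W^N$, a resampling scheme draws non-negative integers $\#^1,\dots,\#^N$ summing to $M$, with the aim that

$$\frac1M\sum_{n=1}^N\#^n\varphi(X^n)\approx\sum_{n=1}^NW^n\varphi(X^n)$$

for many functions $\varphi$ at once. In particle filtering one usually takes $M=N$. The case $M<N$ arises in survey sampling, in the thinning of Monte Carlo output and in the design of experiments.

Gerber, Chopin and Whiteley (2019) organised the theory of these schemes around two ideas. Negative association of the offspring numbers $\#^n$ gives consistency, and sorting the particles along the Hilbert curve gives a variance that decays faster than $1/M$. Li et al. (2022) sharpened the second result. For Lipschitz functions and $d\ge2$, Hilbert-ordered stratified resampling has variance $O(M^{-1-2/d})$, and no other ordering has a better worst-case rate.

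Gerber et al. remark that differentiability of $\varphi$ brings no further gain, and attribute this to the roughness of the curve. Read together, their two ideas suggest a different question. Is negative association itself what prevents a scheme from using smoothness, and how accurate can resampling be without it?

Our first result, Theorem 1 in Section 3, is elementary and locates the obstruction: no scheme with negatively correlated offspring numbers improves on $M^{-1-2/d}$, even for the coordinate functions. Our main result, Theorem 2 in Section 4, shows that unbiased resampling can nevertheless attain $M^{-1-2s/d}$ for every smoothness $s$, with no logarithmic loss.

This is the optimal rate of randomised quadrature (Bakhvalov, 1959). The classical rules that attain it choose their own nodes or use real weights (Haber, 1969; Chopin and Gerber, 2024), and high-order recombination (Litterer and Lyons, 2012) also returns real weights. A resampling scheme has neither freedom. It must use the given points, give them integer multiplicities, and be unbiased conditionally on them.

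The closest results under such constraints come from discrepancy theory. They include kernel coresets (Phillips and Tai, 2020), kernel thinning (Dwivedi and Mackey, 2024) and the Gram–Schmidt walk design (Harshaw et al., 2024). Bounds of this kind hold for arbitrary points, and therefore cannot go below $M^{-2}$ (Proposition 2). For the assignment of units to two treatment arms, Cytrynbaum (2026) shows that a kernelised Gram–Schmidt walk is rate optimal, up to logarithms, for smoothness $s\le d/2$. This is the range in which the optimal rate is no faster than $M^{-2}$.

Much finer balance is known to be possible for a fixed number of random covariates (Karmarkar and Karp, 1982; Kallus, 2018; Turner, Meka and Rigollet, 2020). In that setting unbiasedness comes from flipping all the signs, a device that is unavailable for general weights. To our knowledge, Theorem 2 is the first result to give the optimal rate over a smoothness class with $s>d/2$, even for two equal arms.

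Section 5 draws consequences for thinning and for particle filters. The proofs are given in the appendices.

## 2 Preliminaries

### 2.1 Notation and conventions

Let $\mathcal X=(0,1)^d$ and $\|\varphi\|_0=\sup|\varphi|$. For $s=k+\alpha$ with $k\in\mathbb N$ and $\alpha\in(0,1]$, let $\|\varphi\|_s$ be the largest of the sup norms of the partial derivatives of order at most $k$ and the $\alpha$-Hölder constants of those of order $k$. We write $\mathcal P_r$ for the polynomials of degree at most $r$.

### 2.2 Resampling schemes and their inputs

Fix $1\le M\le N$. A resampling scheme $\rho$ maps an input $z=(x^n,w^n)_{n=1}^N$ to a random measure $\rho(z)=M^{-1}\sum_n\#^n\delta_{x^n}$, where the $\#^n$ are non-negative integers with sum $M$. It is *unbiased* if $\mathbb E\,\#^n=Mw^n$ for all $z$ and $n$. We measure its accuracy by

$$V_s(\rho,z)=\sup_{\|\varphi\|_s\le1}\mathrm{Var}[\rho(z)(\varphi)].$$

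The random input $\zeta=(X^n,W^n)_{n=1}^N$ will satisfy the following conditions, for some $a\in(0,1]$ and $\delta\in(0,1/2]$.

- **(A1)** The $X^n$ are independent, and each has a density on $\mathcal X$ with values in $[a,1/a]$.
- **(A2)** $\delta\le NW^n\le1/\delta$ for all $n$.

The weights may depend on the particles in any way.

No resampling error is forced on us when the $MW^n$ are integers. The lower bounds therefore involve

$$v=\frac1M\,\mathbb E\sum_{n=1}^Nf_n(1-f_n),\qquad f_n=MW^n-\lfloor MW^n\rfloor .$$

If $M\le\delta N/2$ then $v\ge1/2$. If $M=N$, the particles are i.i.d. and $W^n\propto G(X^n)$, then $v$ has a positive limit unless $G(X^1)/\mathbb E\,G(X^1)$ is almost surely an integer.

## 3 Limits on the accuracy of resampling

### 3.1 Negatively associated schemes

Negative association (Joag-Dev and Proschan, 1983) implies that $\mathrm{Cov}(\#^n,\#^m)\le0$ for $n\neq m$, and we use only this consequence. It holds for multinomial, residual, stratified and SSP (Srinivasan sampling process) resampling, under any ordering of the input that is determined by $z$ (Gerber et al., 2019).

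**Theorem 1.** *Assume (A1) and (A2), and let $\rho$ be unbiased with $\mathrm{Cov}(\#^n,\#^m)\le0$ for all inputs and all $n\ne m$. Let $\Phi:\mathcal X\to\mathbb R^k$ be bounded and such that each $\Phi(X^n)$ has a density bounded by $b$. Then $\Sigma=\mathbb E\,\mathrm{Cov}[\rho(\zeta)(\Phi)\mid\zeta]$ satisfies*

$$(\det\Sigma)^{1/k}\ge\frac{v}{16kM}\Big(\frac{v\delta^2}{2bM}\Big)^{2/k}.$$

Take $\Phi(x)=x$. When $v$ is bounded below, the product of the $d$ coordinate variances is at least of order $M^{-d-2}$. A negatively associated scheme can thus improve on $M^{-1-2/d}$ in one direction only by doing worse in another. In particular, the rate of Hilbert-ordered stratified resampling is the best in the whole class, even when attention is restricted to linear functions.

### 3.2 Arbitrary schemes

Without a sign condition, the lower bound depends on the smoothness.

**Proposition 1.** *Under (A1) and (A2), every unbiased scheme satisfies*

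$$\mathbb E\,V_s(\rho,\zeta)\ge c\,v^{1+2s/d}M^{-1-2s/d},$$

*where $c>0$ depends only on $d,s,a,\delta$.*

For particular inputs there is also an arithmetic obstruction.

**Proposition 2.** *Let $M=N\ge2$ and $\varphi(x)=x_1$.*

1. *There is an input satisfying (A2) on which every unbiased scheme has $\mathrm{Var}[\rho(z)(\varphi)]\ge N^{-2}/16$.*
2. *If the particles form a regular grid, there are weights satisfying (A2) for which every unbiased scheme has $\mathrm{Var}[\rho(z)(\varphi)]\ge N^{-2-2/d}/4$.*

## 4 Higher-order resampling

### 4.1 A scheme with the optimal rate

**Theorem 2.** *For every integer $r\ge1$ there is an unbiased resampling scheme $\rho_r$, depending only on $d$, $r$ and $\delta$, with the following properties.*

1. *For every input and every $n$,*
$$\lfloor Mw^n-\delta M/N\rfloor\le\#^n\le\lceil Mw^n+\delta M/N\rceil. \tag{1}$$
2. *Under (A1) and (A2), for all $M\le N$ and all $s\in[0,r+1]$,*
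$$\mathbb E\,V_s(\rho_r,\zeta)\le C\,M^{-1-2s/d}, \tag{2}$$
*where $C$ depends only on $d,r,a,\delta$.*

By Proposition 1 the rate cannot be improved. The case $s=0$ shows that the scheme keeps the usual $O(1/M)$ variance for bounded functions. Property (1) says that, as with systematic and SSP resampling, $\#^n$ is one of the two integers nearest to $Mw^n$, unless $Mw^n$ is within $\delta M/N$ of an integer.

The strategy of the proof is as follows. We first round the weights along the Hilbert curve, which produces local errors of total mass zero. We then cancel the polynomial moments of these errors by means of *switches*. A switch consists of two disjoint sets of particles of equal size, exactly one of which receives extra offspring.

Subtracting two switches with nearly equal moments gives a switch with much smaller moments. Repeating this in nested cubes yields corrections that become finer as the cubes become larger. The mean of each correction is a fixed linear function of the error it corrects, so the scheme remains unbiased. In a small proportion of cubes the random points fail to supply suitable switches, and the error is then repaired in a larger cube. This last step is what avoids a logarithmic factor.

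Two ingredients are borrowed. The rounding step is the cube method of Deville and Tillé (2004), in the form given by Chauvet and Tillé (2006). Repeated differencing, with rejection to keep track of the law of the differences and with small differences used to absorb large ones, is due to Karmarkar and Karp (1982) and, for vectors, to Turner et al. (2020).

### 4.2 Discussion of the assumptions

Proposition 2 shows that (A1) cannot be replaced by a requirement that the particles be evenly spread. When $s>1+d/2$, a regular grid can be harder to resample than a random sample, since the integer combinations of its points are too coarse.

The construction in Appendix B uses the densities in (A1) only to mark a uniformly distributed subsample. When these densities can be evaluated, it is an explicit algorithm. The scheme $\rho_r$ of the theorem does not need them. It is defined in Appendix B.5 through a finite-dimensional convex problem, and we do not claim that it can be computed efficiently. In both cases the constant that our proof gives is very large.

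## 5 Implications for particle algorithms

### 5.1 Thinning

**Corollary 1.** *Let $X^1,\dots,X^N$ be i.i.d. from a law $\pi$ with density in $[a,1/a]$, let $s\ge0$ and let $M\le N/2$. One can select a set $S$ of $M$ distinct indices, each included with probability $M/N$ given the sample, such that*

$$\mathbb E\Big[\Big\{\frac1M\sum_{n\in S}\varphi(X^n)-\frac1N\sum_{n=1}^N\varphi(X^n)\Big\}^2\Big]\le C\,\|\varphi\|_s^2\,M^{-1-2s/d}$$

*for all $\varphi$, where $C$ depends only on $d,s,a$.*

With $M=N/2$ this is a two-arm design with the optimal imbalance for every $s$. With $M$ of order $N^{d/(d+2s)}$, the thinned sample estimates $\pi(\varphi)$ with mean squared error $O(1/N)$, as the full sample does. For $s>d/2$ this is fewer than the $\sqrt N$ points retained by kernel thinning. When $\pi$ is uniform, Bakhvalov's lower bound shows that no randomised rule achieves this error over the Hölder ball with a smaller order of points.

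### 5.2 Particle filters

Consider a Feynman–Kac model on $\mathcal X$ with Markov kernels $K_t(x,\mathrm dy)=k_t(x,y)\,\mathrm dy$ and potentials $G_t:\mathcal X\to[\delta,1]$. Suppose that the initial density and the $k_t$ take values in $[a,1/a]$, and let $\pi_t$ be the filtering distribution at time $t$.

Let $M$ divide $N$. At each step the filter weights its $N$ particles by $G_t$, giving the approximation $\pi_t^N$. It then selects $M$ survivors with $\rho_r$, and draws $N/M$ independent successors of each survivor from $K_{t+1}$.

**Corollary 2.** *Let $s\le r+1$. Every resampling step of this filter satisfies (2). If in addition $\sup_y\|k_t(\cdot,y)\|_s<\infty$ for all $t$, then for every bounded measurable $\varphi$,*

$$\mathbb E\big[\{\pi_t^N(\varphi)-\pi_t(\varphi)\}^2\big]\le C_t\,\|\varphi\|_0^2\,\big(N^{-1}+M^{-1-2s/d}\big).$$

The test function need not be smooth here, because the resampling error is only ever seen through the kernel. If the kernels have bounded derivatives of all orders then, for any $\epsilon>0$, a number of survivors of order $N^\epsilon$ preserves the Monte Carlo rate. By Theorem 1, a negatively associated scheme needs of order $N^{d/(d+2)}$ survivors merely to reproduce the weighted mean with variance $O(1/N)$.

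## 6 Conclusion

The rate $M^{-1-2/d}$ is a limit of negative association rather than of the Hilbert curve, and the rate $M^{-2}$ is a limit of worst-case inputs rather than of integer offspring numbers. For random particles, unbiased resampling attains the optimal rate of randomised quadrature at every order of smoothness. We have treated only bounded state spaces with densities and weights bounded below, and our construction is not meant for direct use. Unbounded state spaces, and a version with moderate constants, remain open.

## Appendix A. Proofs for Section 3

Write $\xi_n=MW^n$, and take moments of the $\#^n$ conditionally on $\zeta$. Since the $\#^n$ are non-negative integers with means $\xi_n\le M/(\delta N)$,

$$\mathrm{Var}(\#^n)\ge f_n(1-f_n),\qquad\mathrm{Cov}(\#^n,\#^m)\ge-\xi_n\xi_m\ge-\frac{M^2}{\delta^2N^2}. \tag{3}$$

**Proof of Theorem 1.** Let $c_{nm}=-\mathrm{Cov}(\#^n,\#^m)\ge0$ for $n\neq m$. The total $\sum_n\#^n$ is constant, so $\sum_{m\ne n}c_{nm}=\mathrm{Var}(\#^n)$. Fix a matrix $B$ with determinant one, and put $Z^n=B\Phi(X^n)$, whose density is bounded by $b$. The Sen–Yates–Grundy form of the variance (Yates and Grundy, 1953) gives, for any $t>0$,

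$$\mathrm{tr}(B\Sigma B^\top)=\frac1{2M^2}\,\mathbb E\sum_{n\ne m}c_{nm}\|Z^n-Z^m\|_2^2\ge\frac{t^2}{2M^2}\Big(Mv-\frac{M^2b\,(2t)^k}{\delta^2}\Big).$$

Here we used (3) and $\mathbb P(\|Z^n-Z^m\|_2\le t)\le b(2t)^k$. Choose $t$ so that the bracket equals $Mv/2$. The result follows because the infimum of the left side over $B$ is $k(\det\Sigma)^{1/k}$. ∎

**Proof of Proposition 1.** We use Bakhvalov's argument. Let $\psi\not\equiv0$ be smooth, with values in $[0,1]$ and compact support in $(0,1)^d$. For $t\le1$, a shift $u$ uniform on $[0,t)^d$ and independent random signs $\varepsilon_k$, set

$$\varphi(x)=c_0t^s\sum_{k\in\mathbb Z^d}\varepsilon_k\,\psi\big((x-u)/t-k\big).$$

For a suitable $c_0=c_0(d,s)>0$ we have $\|\varphi\|_s\le1$. Averaging over the signs removes all terms involving two different bumps. Two given particles lie in the same bump with probability at most $(2t)^d/a$. Averaging also over $u$ and $\zeta$, and using (3), we get

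$$\mathbb E\,V_s(\rho,\zeta)\ge\frac{c_0^2t^{2s}}{M^2}\Big(Mv\int\psi^2-\frac{M^2(2t)^d}{a\delta^2}\Big).$$

Choose $t$ so that the second term in the bracket is half the first. Since $v\le1$, this $t$ is at most 1. ∎

**Proof of Proposition 2.** Take $Nw^1=3/2$, $Nw^2=1/2$ and $Nw^n=1$ otherwise.

For the first claim, let $x^1_1=1/4$ and $x_1^n=3/4$ for $n\geq2$. The error is then at least $1/(4N)$ in absolute value, whatever the offspring numbers.

For the second, let the grid have spacing $\eta=N^{-1/d}$, and let particles 1 and 2 be neighbours along the first axis. Then $\sum_n(\#^n-Nw^n)x_1^n\in\eta(\mathbb Z+1/2)$, so the error is at least $\eta/(2N)$ in absolute value. ∎

## Appendix B. Proof of Theorem 2

Constants denoted by $C$ depend only on $d,r,a,\delta$. We prove the following statement, in which the weights are arbitrary and the bound depends on the positions alone.

**Proposition 3.** *Under (A1) there is a function $\Gamma$ with $\mathbb E\,\Gamma(X^1,\dots,X^N)\le C$ such that the following holds for almost all positions $x=(x^n)$ and all weights satisfying (A2). There is a random vector $Y\in\mathbb N^N$ with sum $M$ and mean $Mw$, whose entries satisfy the bounds (1), such that for all $s\in[0,r+1]$ and all $\varphi$,*

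$$\mathrm{Var}\sum_nY_n\varphi(x^n)\le\Gamma(x)\,M^{1-2s/d}\,\|\varphi\|_s^2 .$$

### B.1 Additional notation

Put $\kappa=\dim\mathcal P_r$, $D=\kappa-1$, $q=\lceil N/M\rceil$ and $\xi_n=Mw^n$. Then $\delta/q\le\delta M/N\le\xi_n\le2/(\delta q)$.

For $e\in\mathbb R^N$ write $e(\varphi)=\sum_ne_n\varphi(x^n)$, and call $e$ *balanced* if $\sum_ne_n=0$. Let $\mathbf 1_n$ be the $n$th unit vector of $\mathbb R^N$, and $|\cdot|$ the sup norm on $\mathbb R^D$. For a cube $Q$, the *moment vector* $\mu_Q(e)\in\mathbb R^D$ consists of the values of $e$ at the $D$ non-constant monomials of degree at most $r$, in the coordinates that map $Q$ onto $[0,1]^d$.

Let $\ell$ be a power of two, $L=\ell^d$ and $h=\ell^{-J}$. For $0\le j\le J$, partition $\mathcal X$ into cubes of side $\ell^jh$, said to be of *level* $j$. Cubes of level 0 are called *cells*. A cube of positive level has $L$ children.

We order the cubes of each level along the Hilbert curve. Consecutive cubes then share a face, and the children of a cube are consecutive. Write $Q^+$ for the successor of $Q$, which is empty if $Q$ is last. Let $Q^*\supset Q\cup Q^+$ be the part of $\mathcal X$ covered by the cube concentric with $Q$ and three times as wide.

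If $Q'$ is a child of $Q$ and $e$ is balanced, then

$$\mu_Q(e)=T\mu_{Q'}(e),\qquad|Tu|\le(r/\ell)\,|u|, \tag{4}$$

where $T$ is one of $L$ fixed invertible matrices. Indeed, a monomial of $Q$ has the form $(o+y/\ell)^\alpha$ in the coordinates $y$ of $Q'$, with $0\le o_i\le1-1/\ell$. Its non-constant coefficients are non-negative and sum to at most $r/\ell$.

We use three further terms.

- A *switch* is a balanced vector in $\{-1,0,1\}^N$.
- An $(n,\epsilon)$-*batch* in $Q$ is a random list of $n$ switches with disjoint supports in $Q$. Given that the batch has been obtained, their moment vectors are i.i.d. uniform on $[-\epsilon,\epsilon]^D$.
- A $(k,\epsilon)$-*frame* in $Q$ is a set of $Dk$ switches with disjoint supports in $Q$. For each $i\le D$, exactly $k$ of them have moment vector within distance $\epsilon/(4D)$ of $\epsilon/2$ times the $i$th basis vector of $\mathbb R^D$.

### B.2 Some preliminary results

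**Lemma 1 (rounding).** *Let $y\in\mathbb R^n$, and let $u_1,\dots,u_n\in\mathbb R^D$ satisfy $|u_i|\le A$. There is a random vector $Y$ with mean $y$ and $Y_i\in\{\lfloor y_i\rfloor,\lceil y_i\rceil\}$ such that*

$$\Big|\sum_i(Y_i-y_i)\Big|<1,\qquad\Big|\sum_i(Y_i-y_i)u_i\Big|\le\kappa A .$$

*Proof.* While more than $\kappa$ coordinates are non-integer, choose a non-zero direction supported on them that preserves both $\sum y_i$ and $\sum y_iu_i$. Move forwards or backwards until one more coordinate is an integer, with probabilities that make the step centred. When at most $\kappa$ non-integer coordinates remain, continue while preserving only $\sum y_i$, and round the last one at random. These final steps move at most $\kappa$ coordinates, each by less than one. ∎

The next lemma creates a switch whose particles have half-integer weights, without disturbing any polynomial moment.

**Lemma 2 (trials).** *There are $K\in\mathbb N$ and $\epsilon_0,p\in(0,1)$, depending only on $d,r,\delta$, with the following property. From $Kq$ independent uniform points of a cube $Q$ one can construct a random increment $\iota$ of their weights, and a selected subset of $2D$ of the points, such that:*

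1. *given the points, $\iota$ is centred; moreover $\iota$ vanishes on $\mathcal P_r$ and $\|\iota\|_1\le C$;*
2. *for each point, either $|\iota_n|\le\delta/q$, or the point is selected and $\xi_n+\iota_n=\lfloor\xi_n\rfloor+1/2$;*
3. *with probability at least $p$ the trial succeeds, and then yields a $(1,\epsilon_0)$-batch supported on the selected points, all of which have $\xi_n+\iota_n=\lfloor\xi_n\rfloor+1/2$.*

*The indices of the selected points are independent of the positions. The selection, the event of success and the switch do not depend on $\xi$.*

*Proof.* We may take $Q=[0,1]^d$. Let $g(x)\in\mathbb R^D$ be the vector of non-constant monomials. The partial derivatives $\partial_ig(x)$, over all $i$ and $x\in(0,1)^d$, span $\mathbb R^D$, because a polynomial with zero gradient is constant. Hence $(y_1,\dots,y_D)\mapsto\sum_kg(y_k)$ is a submersion at some point.

It follows that, for independent uniform $U_k,U_k'$, the law of $V=\sum_{k\le D}\{g(U_k)-g(U'_k)\}$ dominates $p_1$ times the uniform law on $[-\epsilon_0,\epsilon_0]^D$, for some $p_1,\epsilon_0\in(0,1)$. By rejection, $V$ can be accepted with probability $p_1$ in such a way that it has this uniform law when accepted.

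Choose disjoint open sets $O_1,\dots,O_\kappa\subset Q$ such that any choice of one point in each is unisolvent for $\mathcal P_r$, with Lagrange polynomials bounded on $Q$ by some $\Lambda$. Split the points into $q$ candidate sets $S_1,\dots,S_q$ of size $2D$ and $(K-2D)q$ helpers. Draw $I$ uniformly from $\{1,\dots,q\}$, and select $S_I$.

For $K$ large, Chebyshev's inequality shows that, with probability at least $1/2$ for every $q$, each $O_i$ contains at least $k=q\lceil4D\Lambda/\delta\rceil$ helpers. If this fails, put $\iota=0$ and declare the trial unsuccessful. Otherwise, average the Lagrange weights of $k$ disjoint unisolvent sets. This gives, for each $x\in Q$, a vector $\omega_x$ supported on the helpers such that

$$\omega_x(P)=P(x)\ \ (P\in\mathcal P_r),\qquad\max_n|\omega_{x,n}|\le\frac{\delta}{4Dq},\qquad\|\omega_x\|_1\le\kappa\Lambda .$$

Let $\tau_n=(\lfloor\xi_n\rfloor+1/2-\xi_n)/(1-\delta/q)$, so that $|\tau_n|\le1$. With $\chi$ an independent Bernoulli$(\delta)$ variable, put

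$$u^i=\sum_{n\in S_i}\tau_n(\mathbf 1_n-\omega_{x^n}),\qquad\iota=\chi\,u^I-\frac\delta q\sum_{i=1}^qu^i .$$

Each $u^i$ vanishes on $\mathcal P_r$ and is at most $\delta/(2q)$ in absolute value on the helpers. Claims 1 and 2 follow.

The switch is $+1$ on the first $D$ points of $S_I$ and $-1$ on the others. The trial succeeds if $\chi=1$ and the moment vector of this switch is accepted. Claim 3 holds with $p=\delta p_1/2$. ∎

Set $\beta=2^{-2D-4}$.

**Lemma 3 (differencing).** *Let $T$ be an invertible matrix and let $\gamma>0$ be small enough, depending on $T$. There is $n_0$ such that the following holds whenever $n\ge n_0$ and $\beta n$ is an integer. From $n$ i.i.d. uniform vectors of $[-\epsilon,\epsilon]^D$ one can form $\beta n$ disjoint pairs $(u,u')$, except with probability $2e^{-\beta n/4}$. Given success, the vectors $T(u-u')$ are i.i.d. uniform on $[-\gamma\epsilon,\gamma\epsilon]^D$.*

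*Proof.* Take $\epsilon=1$ and let $B=T^{-1}[-\gamma,\gamma]^D$. Tile $\mathbb R^D$ with translates of $2B$, and keep the tiles contained in $[-1,1]^D$. For small $\gamma$ they cover at least $3/4$ of this cube. Except with probability $e^{-n/8}$, at least $n/2$ vectors fall in kept tiles. Pairing them within tiles, in the order of their indices, gives at least $n/8$ pairs once $n$ is at least four times the number of kept tiles.

Given the tiles into which they fall, the vectors are independent and uniform. Accept a pair $(u,u')$ in the tile $z+2B$ if $u'\in z+B$ and $u-u'\in B$. Since $u'+B\subset z+2B$ whenever $u'\in z+B$, acceptance has probability $4^{-D}$, and an accepted difference is uniform on $B$. The mean number of accepted pairs is at least $2\beta n$. Chernoff's bound shows that there are at least $\beta n$, except with probability $e^{-\beta n/4}$. Keep the first $\beta n$. ∎

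**Lemma 4 (frames).**

1. *If $k\le(4D)^{-D}n/2$, an $(n,\epsilon)$-batch contains a $(k,\epsilon)$-frame, except with probability $D\exp\{-(4D)^{-D}n/8\}$.*
2. *Given a $(k,\epsilon)$-frame in $Q$, there are linear forms $c_b$ on $\mathbb R^D$, one for each of its switches $b$, with the following property. For every $u$ with $|u|\le k\epsilon/8$ there are random $\sigma_b\in\{-1/2,1/2\}$ such that*
$$\mathbb E\,\sigma_b=c_b(u),\qquad\Big|u+\sum_b\sigma_b\,\mu_Q(b)\Big|\le\kappa\epsilon .$$

*Proof.* The $D$ boxes in the definition of a frame are disjoint, and each has probability $(4D)^{-D}$. The first claim is therefore Chernoff's bound.

For the second, let the $i$th column of the matrix $F$ be the average of the $k$ moment vectors in the $i$th box. Then $F=(\epsilon/2)(\mathrm{Id}+E)$, where $E$ has absolute row sums at most $1/2$. Hence $|F^{-1}u|\le4|u|/\epsilon$. For $b$ in the $i$th box put $c_b(u)=-(F^{-1}u)_i/k$. Then $\sum_bc_b(u)\mu_Q(b)=-u$ and $|c_b(u)|\le1/2$. Apply Lemma 1 to the numbers $c_b(u)+1/2$ and the vectors $\mu_Q(b)$. ∎

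### B.3 The construction

**Constants.** Choose $\ell$ so that $\ell\ge4r$ and $\beta L\ge8$, and put $H=\ell^{r+1}$ and $\theta=(HL)^{-4}$. Choose $\gamma\le1/H$ small enough for Lemma 3 to apply to the identity and to the matrices in (4). Put

$$\epsilon_j=\epsilon_0\gamma^j,\quad A=2^r(\kappa+1),\quad A_j=2LA\,(L/2)^j,\quad k_*=\big\lceil8\max(L\kappa/\gamma,\ A/\epsilon_0)\big\rceil .$$

Three further integers $m$, $t$ and $R$ are taken large, in that order, with $m$ a multiple of $1/\beta$. If $M\ge R$, define $J$ by $R\le Mh^d<LR$.

**Step 1: pools.** Mark particle $n$ with probability $a/p_n(x^n)$, where $p_n$ is its density. The number of marked particles is Binomial$(N,a)$, and given the marks they are i.i.d. uniform. Draw an independent Poisson variable $\nu$ with mean $aN/2$.

If $M<R$, or if $\nu$ exceeds the number of marked particles, round $\xi$ by Lemma 1 and stop. We call this the *fallback*. Its second cause has probability at most $2e^{-N/C}$.

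Otherwise retain the first $\nu$ marked particles. For the purpose of computing probabilities, we extend the marked sequence by fictitious uniform points. The first $\nu$ points then form a Poisson process, and Steps 1 to 3 define events on the whole probability space.

Independently, make each retained point a *carrier* with probability $1/2$, give it colour $j\in\{0,\dots,J\}$ with probability $2^{-j-2}$, and otherwise leave it without a role. The *pool* of a cube $Q$ of level $j$ consists of its points of colour $j$. The pools and the carriers are independent Poisson processes, and the pool of $Q$ has mean size at least $aRq(L/2)^j/16$.

If its pool is large enough, $Q$ performs $t(L/2)^j$ trials on disjoint subsets of it. The increments of these trials are not yet applied. By Chernoff's bound, for any given $m$ we can choose $t$ and then $R$ so that:

- every cube of level $j$ obtains a $(2m(L/2)^j,\epsilon_0)$-batch, except with probability $\theta^{j+1}/2$;
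- every cell contains at least $\lceil q/\delta\rceil$ carriers, except with probability $\theta$.

A cell with this many carriers is called *supplied*.

**Step 2: stocks and kits.** The *stock* of a cube of level $j$, when it exists, is a $(2m2^j,\epsilon_j)$-batch. For a cell it is the batch from Step 1.

A cube is *sound* if it has a stock, the first half of the stock contains a $(k_*,\epsilon_j)$-frame, and Lemma 3 succeeds on the second half. Here Lemma 3 is applied with the matrix $T$ of (4) that links the cube to its parent; this last requirement is dropped at level $J$. The differences $b-b'$ of the resulting pairs form a $(\beta m2^j,\epsilon_{j+1})$-batch in the parent.

A cube of level $j\ge1$ has a stock if at least $L-2$ of its children are sound. It then keeps the first $2m2^j$ of the switches they provide, which is possible because $(L-2)\beta\ge4$.

For $m$ large, Lemmas 3 and 4 show that a cube with a stock is unsound with probability at most $\theta^{j+1}/2$, for every $j$. The children of a cube are sound independently of each other, and $L^3\theta^{3j}\le\theta^{j+1}/2$ for $j\ge1$. By induction,

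$$\mathbb P(Q\text{ is not sound})\le\theta^{j+1}. \tag{5}$$

A cube $Q$ of level $j\ge1$ also builds a *kit* from its own pool. Put $n_g=m(L/2)^j(\beta/2)^g$ for $0\le g\le j$. These are integers, and $n_g\ge m2^j$. Generation 0 is the $(2n_0,\epsilon_0)$-batch from Step 1. For $g<j$, Lemma 3 with $T=\mathrm{Id}$ turns the second half of generation $g$ into a $(2n_{g+1},\epsilon_{g+1})$-batch, which is generation $g+1$.

The kit is *complete* if all generations are obtained, the first half of generation 0 contains a $(\lceil8A_j/\epsilon_0\rceil,\epsilon_0)$-frame, and the first half of each generation $g\ge1$ contains a $(k_*,\epsilon_g)$-frame. Both $A_j$ and $n_0/m$ are constant multiples of $(L/2)^j$. Lemmas 3 and 4 therefore give, for $m$ large,

$$\mathbb P(\text{the kit of }Q\text{ is not complete})\le\frac{\theta^{j+1}}2+(j+1)(D+2)\,e^{-m2^j/C_D}\le\theta^{j+1}, \tag{6}$$

where $C_D$ depends only on $D$.

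**Step 3: deciding which frames are used.** Cut the ordered sequence of cells into *groups*, starting a new group at each supplied cell. The *span* of a group is the group together with the first cell of the next group, if there is one. Attach each group to the smallest cube $Q$ that contains its first cell and is such that $Q\cup Q^+$ contains its span.

At most one group is attached to a cell. Suppose a group is attached to $Q$ of level $j\ge1$, and starts in the child $Q'$. Then it covers the whole successor of $Q'$, and none of the $L^{j-1}$ cells of that successor is supplied. So at most $L$ groups are attached to $Q$, and the probability that there is one is at most $L\theta^{L^{j-1}}\le L\theta^j$.

We now classify the cubes from level 0 upwards.

- A cell is *regular* if it is sound.
- A cube of positive level is *regular* if it is sound, all its children are resolved, and no group is attached to it.
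- A cube is *resolved* if it is regular, or if it has positive level and a complete kit.

By (5) and (6), for $Q$ of level $j$,

$$\mathbb P(Q\text{ is not resolved})\le\theta^{j+1},\qquad\mathbb P(Q\text{ is not regular})\le3L\theta^j. \tag{7}$$

A regular cube *uses* the frame found in its stock. A resolved cube that is not regular uses the $j+1$ frames of its kit. All the switches in use have disjoint supports.

Apply to $\xi$ the trial increments of all cells, and of all cubes of positive level that are not regular. Call the result $y$. Whether a cube of positive level is regular does not depend on its own trials, nor on those of other cubes of the same or higher level. Taken in order of level, the applied increments are therefore martingale differences given the positions and the pools.

Every particle in a used switch has $y_n=\lfloor\xi_n\rfloor+1/2$. Call the other particles *free*. A switch has an even number of particles, so the total weight of the free particles is an integer.

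Let $\mathcal G$ be the $\sigma$-field generated by the positions and by everything drawn so far.

**Step 4: rounding the free particles.** Treat the groups in order. For a group attached to $Q$, round the current weights of its free particles by Lemma 1, with the vectors $\mu_Q(\mathbf 1_n)$. Then subtract the change in their total, in equal shares, from $\lceil q/\delta\rceil$ carriers in the first cell of the next group. The last group has an integer total, which Lemma 1 leaves unchanged.

We call the increment produced by a group its *source*. A source is balanced, is supported in $Q^*$, and is centred given $\mathcal G$ and the earlier sources. Since $|\mu_Q(\mathbf 1_n)|\le2^r$ on $Q^*$, its moment vector in $Q$ has norm at most $A$.

**Step 5: corrections.** Working upwards, we define a balanced vector $e_Q$ for each cube. The *input* of $Q$ is the sum of the $e_{Q'}$ over its children and of the sources of the groups attached to it. We show at the same time that, at level $j$,

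$$|\mu_Q(e_Q)|\le A_j\ \text{ always},\qquad|\mu_Q(e_Q)|\le\kappa\epsilon_j\ \text{ if }Q\text{ is resolved}. \tag{8}$$

The moment vector of the input has norm at most $A$ if $j=0$. If $j\ge1$, then by (4) and induction its norm is at most $(L/4)A_{j-1}+LA\le A_j$. There are three cases.

- If $Q$ is regular, this norm is at most $A$ for $j=0$ and at most $L\kappa\epsilon_{j-1}$ for $j\geq 1$. In either case it is at most $k_*\epsilon_j/8$. Apply Lemma 4 to the frame of $Q$, and add $\sum_b\sigma_bb$ to the input.
- If $Q$ is resolved but not regular, do the same with the frames of generations $0,\dots,j$ in turn. The bound becomes $\kappa\epsilon_0,\dots,\kappa\epsilon_j$ successively. Each step is permitted because $\kappa\epsilon_{g-1}\le k_*\epsilon_g/8$.
- If $Q$ is not resolved, add nothing.

The result is $e_Q$, and (8) holds. Finally, set $Y=y+e_{\mathcal X}$, where $\mathcal X$ is the cube of level $J$.

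**Validity.** Each particle has at most one role: member of one trial, or carrier. Before it is rounded, a free particle therefore has weight either within $\delta/q$ of $\xi_n$ or equal to $\lfloor\xi_n\rfloor+1/2$. A particle in a used switch ends at $\lfloor\xi_n\rfloor$ or $\lfloor\xi_n\rfloor+1$. Hence all weights remain non-negative, and $Y$ is an integer vector satisfying (1). All increments are balanced, so $Y$ has sum $M$.

Call $(\sigma_b-c_b(u))_b$ the *noise* of a frame. The sources and the noises, in the order in which they are drawn, are martingale differences given $\mathcal G$. Because the $c_b$ are linear and $\mathcal G$-measurable, we obtain the following property.

> **(L)** The vector $e_Q$, and the correction made in $Q$, are $\mathcal G$-measurable linear functions of the sources and noises belonging to $Q$ and its descendants.

In particular $\mathbb E[e_{\mathcal X}\mid\mathcal G]=0$. Together with Step 3, this shows that $Y$ has mean $\xi$ given the positions.

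### B.4 The variance

Let $s\in[0,r+1]$ and $\|\varphi\|_s\le1$. By Taylor's theorem, for each cube $Q$ of level $j$ there is $P_Q\in\mathcal P_r$ such that

$$|\varphi-P_Q|\le C(\ell^jh)^s\le CH^jh^s\quad\text{on }Q^*. \tag{9}$$

All norms on $\mathcal P_r$ are equivalent. So, for a child $Q'$ of $Q$ and a balanced $e$,

$$|e(P_{Q'}-P_Q)|\le CH^jh^s\,|\mu_{Q'}(e)|. \tag{10}$$

**Switches in a stock.** Let $\Delta_j$ be the largest value of $|b(\varphi-P_Q)|$ over switches $b$ in stocks of level $j$. By (9), $\Delta_0\le Ch^s$. A switch in a stock of level $j\ge1$ is the difference of two switches in the stock of a child. By (10) and $\gamma H\le1$,

$$\Delta_j\le2\Delta_{j-1}+CH^jh^s\epsilon_{j-1}\le2\Delta_{j-1}+Ch^s .$$

Hence

$$\Delta_j\le C\,2^jh^s. \tag{11}$$

**Decomposition.** Let $o_Q=e_Q-\sum_{Q'}e_{Q'}$, the sum being over the children of $Q$, and define

$$Z_Q=\sum_{Q'}e_{Q'}(P_{Q'}-P_Q)+o_Q(\varphi-P_Q).$$

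Then $e_Q(\varphi-P_Q)=\sum_{Q'}e_{Q'}(\varphi-P_{Q'})+Z_Q$, and so

$$e_{\mathcal X}(\varphi)=e_{\mathcal X}(P_{\mathcal X})+\sum_{j=0}^J\ \sum_{Q\text{ of level }j}Z_Q. \tag{12}$$

By (L), the $Z_Q$ of a given level are centred and orthogonal given $\mathcal G$.

If $Q$ is regular and $j\ge1$, its children are resolved, and $o_Q$ involves only the $Dk_*$ switches of its frame. Then (8), (10) and (11) give $|Z_Q|\le C2^jh^s$.

For a general $Q$, let $N_Q$ be the number of particles in $Q^*$. Let $N'_Q$ be the number of points of $Q^*$ selected in some trial, of any cube. A source is balanced and leaves the weights non-negative, so its $\ell_1$ norm is at most twice the current weight on its support. The switches used by $Q$ are supported on selected points. Hence $\|o_Q\|_1\le C(N_Q/q+N_Q')$, and (8), (9) and (10) give

$$|Z_Q|\le CH^jh^s\,\Theta_Q,\qquad\Theta_Q=L^j+N_Q/q+N'_Q .$$

By (A1), $N_Q$ is a sum of independent indicators with mean at most $CqL^j$. Given the pool sizes and the selected indices, $N_Q'$ is also a sum of independent indicators. Its mean is at most $\sum_{i\ge0}2Dt\,2^{-i}\,3^dL^j\le CL^j$. Thus $\mathbb E\,\Theta_Q^4\le CL^{4j}$. By (7) and the Cauchy–Schwarz inequality,

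$$\mathbb E\big[H^{2j}\Theta_Q^2\,\mathbb 1\{j=0\text{ or }Q\text{ is not regular}\}\big]\le C(HL)^{2j}\theta^{j/2}=C .$$

We conclude that $|Z_Q|\le h^s\,\Xi_Q$, where $\Xi_Q$ is $\mathcal G$-measurable, does not depend on $\xi$, $s$ or $\varphi$, and satisfies $\mathbb E\,\Xi_Q^2\le C4^j$.

The polynomial $P_{\mathcal X}$ is bounded on $\mathcal X$ by $C\le CH^Jh^s$. By (8), the first term of (12) is therefore at most $h^s\,\Xi$ in absolute value, where

$$\Xi=C\big(1+(HL)^J\,\mathbb 1\{\mathcal X\text{ is not resolved}\}\big).$$

By (7), $\mathbb E\,\Xi^2\le C$.

Using orthogonality within levels, and the inequality $(\sum_ja_j)^2\le2\sum_j2^ja_j^2$ across levels, we obtain

$$\mathbb E[e_{\mathcal X}(\varphi)^2\mid\mathcal G]\le h^{2s}\Big(2\,\Xi^2+4\sum_{j=0}^J2^j\sum_{Q\text{ of level }j}\Xi_Q^2\Big). \tag{13}$$

There are $L^{J-j}$ cubes of level $j$, and $L\ge16$. The bracket in (13) therefore has expectation at most $C\sum_j8^jL^{J-j}\le CL^J$.

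**The trials.** An increment $\iota$ of a cube of level $j$ vanishes on $\mathcal P_r$, so $|\iota(\varphi)|\le CH^jh^s$ by (9). The applied increments are martingale differences. The contribution of $(y-\xi)(\varphi)$ to the variance given the positions is thus at most $h^{2s}$ times the conditional expectation of

$$C\sum_{j=0}^J\ \sum_{Q\text{ of level }j}t\,(L/2)^jH^{2j}\,\mathbb 1\{j=0\text{ or }Q\text{ is not regular}\}. \tag{14}$$

By (7), this sum has expectation at most $CL^J\sum_j(H^2\theta)^j\le CL^J$.

**Conclusion.** We have $L^J\le M$ and $h^{2s}\le CM^{-2s/d}$. Under the fallback the squared error is at most $4M^2$, which is at most $4M^{1+2(r+1)/d}\cdot M^{1-2s/d}$. The fallback occurs either because $M<R$, or with probability at most $2e^{-N/C}$.

Let $\Gamma(x)$ be the conditional expectation, given the positions, of the sum of two terms. The first is $C/M$ times the sum of (14) and the bracket in (13), and is omitted when $M<R$. The second is $4M^{1+2(r+1)/d}$ times the indicator of the fallback. Then $\Gamma$ does not depend on the weights, on $s$ or on $\varphi$. It has expectation at most $C$, and it gives the required variance bound. This proves Proposition 3. ∎

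### B.5 A scheme that does not use the densities

For an input $z$, consider the laws with mean $Mw$ on the finite set of vectors in $\mathbb N^N$ that have sum $M$ and satisfy (1). They form a polytope, which is non-empty by Lemma 1. On this polytope the criterion

$$\sup_{0\le s\le r+1}M^{1+2s/d}\,V_s$$

is a supremum of uniformly bounded linear functions of the law, and so is convex and continuous. It is also Borel in $z$. Let $\rho_r(z)$ be a minimiser, chosen measurably by the measurable maximum theorem.

This scheme depends only on $d$, $r$ and $\delta$. Under (A1) and (A2), the law given by Proposition 3 belongs to the polytope, so the minimum is at most $\Gamma(X^1,\dots,X^N)$ almost surely. Taking expectations proves Theorem 2. ∎

## Appendix C. Proofs for Section 5

**Proof of Corollary 1.** Apply Theorem 2 with equal weights, $\delta=1/2$ and an integer $r\ge\max(1,s-1)$. Since $M\le N/2$, the bounds (1) force $\#^n\in\{0,1\}$. ∎

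**Proof of Corollary 2.** Given the survivors of the previous step, the $N$ particles satisfy (A1). Their weights satisfy (A2), because $G_t$ takes values in $[\delta,1]$. Theorem 2 gives the first claim.

Let $\eta_t^N$ be the unweighted empirical measure at time $t$, let $\eta_t=\pi_{t-1}K_t$, and let $\hat\pi^N_{t-1}$ be the empirical measure of the survivors. Then

$$(\eta_t^N-\eta_t)(\varphi)=\{\eta_t^N(\varphi)-\hat\pi_{t-1}^N(K_t\varphi)\}+(\hat\pi_{t-1}^N-\pi_{t-1}^N)(K_t\varphi)+(\pi_{t-1}^N-\pi_{t-1})(K_t\varphi).$$

The first term has mean square at most $\|\varphi\|_0^2/N$. Since $\|K_t\varphi\|_s\le\|\varphi\|_0\sup_y\|k_t(\cdot,y)\|_s$, the second has mean square at most $C_t\|\varphi\|_0^2M^{-1-2s/d}$. The third is controlled by induction on $t$. At time 0, where $\eta_0$ is the initial law, only the sampling error is present. Finally,

$$(\pi_t^N-\pi_t)(\varphi)=\frac{(\eta_t^N-\eta_t)\big(G_t\{\varphi-\pi_t(\varphi)\}\big)}{\eta_t^N(G_t)},$$

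and the denominator is at least $\delta$. ∎

## References

Bakhvalov, N. S. (1959). On the approximate calculation of multiple integrals (in Russian). *Vestnik Moskov. Univ. Ser. Mat. Mekh. Astronom. Fiz. Khim.*, 4:3–18.

Chauvet, G. and Tillé, Y. (2006). A fast algorithm for balanced sampling. *Comput. Statist.*, 21:53–62.

Chopin, N. and Gerber, M. (2024). Higher-order Monte Carlo through cubic stratification. *SIAM J. Numer. Anal.*, 62:229–247.

Cytrynbaum, M. (2026). The limits of experimental design: covariate balance beyond low dimension. arXiv:2608.18057.

Deville, J.-C. and Tillé, Y. (2004). Efficient balanced sampling: the cube method. *Biometrika*, 91:893–912.

Dwivedi, R. and Mackey, L. (2024). Kernel thinning. *J. Mach. Learn. Res.*, 25(152).

Gerber, M., Chopin, N. and Whiteley, N. (2019). Negative association, ordering and convergence of resampling methods. *Ann. Statist.*, 47:2236–2260.

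Haber, S. (1969). Stochastic quadrature formulas. *Math. Comp.*, 23:751–764.

Harshaw, C., Sävje, F., Spielman, D. A. and Zhang, P. (2024). Balancing covariates in randomized experiments with the Gram–Schmidt walk design. *J. Amer. Statist. Assoc.*, 119:2934–2946.

Joag-Dev, K. and Proschan, F. (1983). Negative association of random variables with applications. *Ann. Statist.*, 11:286–295.

Kallus, N. (2018). Optimal a priori balance in the design of controlled experiments. *J. R. Stat. Soc. Ser. B*, 80:85–112.

Karmarkar, N. and Karp, R. M. (1982). The differencing method of set partitioning. Technical Report UCB/CSD 82/113, University of California, Berkeley.

Li, Y., Wang, W., Deng, K. and Liu, J. S. (2022). Stratification and optimal resampling for sequential Monte Carlo. *Biometrika*, 109:181–194.

Litterer, C. and Lyons, T. (2012). High order recombination and an application to cubature on Wiener space. *Ann. Appl. Probab.*, 22:1301–1327.

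Phillips, J. M. and Tai, W. M. (2020). Near-optimal coresets of kernel density estimates. *Discrete Comput. Geom.*, 63:867–887.

Turner, P., Meka, R. and Rigollet, P. (2020). Balancing Gaussian vectors in high dimension. In *Proceedings of the 33rd Conference on Learning Theory*, PMLR 125.

Yates, F. and Grundy, P. M. (1953). Selection without replacement from within strata with probability proportional to size. *J. R. Stat. Soc. Ser. B*, 15:253–261.
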